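# How Many Clients Does Personalization Need? A sharp law for federated regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast personalized federated learning can approach the Bayes oracle as the federation grows. Clients solve linear regressions with sample sizes proportional to the dimension $d$. Their parameters come from an unknown nonparametric population, which may be any mixture of a fixed number of strongly log-concave laws. With $d^k$ clients, the limiting minimax regret of a client is $(1+\lambda^\star)^{-k}$ up to factors polynomial in $k$, where $\lambda^\star$ is that client's optimal penalty in ridge fine-tuning. Polynomially many clients therefore suffice for any fixed accuracy, and the exponent is explicit to leading order. The proof rests on a covering theorem for strongly log-concave laws seen through Gaussian noise, and on a comparison between random-design regression and a Gaussian channel.

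## 1 Introduction

In personalized federated learning, each of $m$ clients holds a small sample and wants a model with low risk $L_i$ on its own distribution. Cheng, Chadha and Duchi [1] pose this as the multi-criterion problem

$$\operatorname*{minimize}_{\theta_1,\dots,\theta_m}\ \big(L_1(\theta_1),\dots,L_m(\theta_m)\big),\tag{1}$$

and compare algorithms through their limiting risks in a high-dimensional linear model. They find that ridge-tuned Federated Averaging (RTFA) is at least as good as the meta-learning and proximal methods they study. Its optimal penalty is

$$\lambda_i^\star=\sigma_i^2\gamma_i/r^2,\tag{2}$$

where $\sigma_i^2$ is the noise variance, $\gamma_i$ the ratio of dimension to sample size, and $r$ the spread of the client parameters.

Each of those methods uses the other clients to estimate a single center. This leaves open how well the best method can do. If the parameters are drawn from a known population $\pi$, posterior means minimize all the criteria in (1) at once. All that collaboration can supply is knowledge of $\pi$. The basic question is thus how many clients are needed to do nearly as well as an oracle that knows $\pi$.

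**Contributions:**

1. **A sharp law** (Sec. 3). With $m=d^k$ clients, the minimax regret of client $i$ is $(1+\lambda_i^\star)^{-k}$ up to powers of $k$. The lower bound holds even if the other clients reveal their parameters. The upper bound is statistical: the procedure attaining it is not computationally efficient.
2. **A covering theorem** (Sec. 4.1). For any strongly log-concave law, $O_K(d^{K+1})$ bits describe its Bayes denoiser up to an error that decays geometrically in $K$, with the optimal ratio.
3. **A channel comparison** (Sec. 4.2). The cost of using a wrong prior in random-design regression is controlled by a Gaussian channel with the same average precision.

**Related Work.** Chen et al. [2] give minimax rates separating local training from averaging. Baxter [3] studies parametric hierarchical models, and Jin et al. [4] learn a task covariance for generalized ridge regression. Nonparametric empirical Bayes is well understood in fixed dimension, but its regret bounds grow exponentially with $d$ [5]. Fan et al. [6] treat one high-dimensional regression whose coefficients share a univariate prior. To our knowledge, the rate for a nonparametric population in proportional dimension was not known.

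The closest analytic work concerns polynomial approximation. Bizeul and Klartag [7] show that a Gaussian-type approximation rate lets one learn Lipschitz functions to squared error of order $1/k$ from $d^k$ samples. That approximation rate was recently proved for all strongly log-concave laws [8, 9], after an announcement by the same two authors. Lemma 4 below is a form of this known result, and uses the calculus of Klartag and Putterman [10]. Applied directly to a posterior mean, it gives error of order $1/K$ at degree $K$. We obtain the geometric rate by applying it repeatedly to differences of posterior means.

We also use stochastic localization [11], parallel coupling [12], and Verdú's mismatch identity [13]. Trading measurements for Gaussian side information is an idea from proofs of the replica formula [14, 15]. The lower bound exploits the polynomial barrier familiar from kernel regression [16].

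## 2 The Linear Model

Client $j\in[m]$ has a parameter $\theta_j\sim\pi$ and $n_j$ observations

$$y_{j,l}=x_{j,l}^T\theta_j+\xi_{j,l},\qquad x_{j,l}\sim N(0,I_d),\qquad \xi_{j,l}\sim N(0,\sigma_j^2).$$

All parameters, features and noises are independent. We fix a client $i$ and write $(X_i,y_i)$ for its data. Its excess prediction loss is $\|\hat\theta_i-\theta_i\|^2$.

**Assumption 1.** As $d\to\infty$, we have $d/n_i\to\gamma_i\in(0,\infty)$ and $m=\lceil d^k\rceil$, with $k\ge1$ and $\sigma_i>0$ fixed. At least a fixed positive fraction of the other clients, called *peers*, have $n_j\ge n_i$ and $\sigma_j\le\sigma_i$.

A law is *$\kappa$-strongly log-concave* ($\kappa$-SLC) if, on an affine subspace supporting it, it has density $e^{-\kappa\|\theta\|^2/2-W(\theta)}$ with $W$ convex and possibly infinite.

**Assumption 2.** Fix $r>0$, $B\ge1$ and $J\in\mathbb N$. The population belongs to the class $\mathcal P$ of mixtures of at most $J$ laws, each of which is $(d/r^2)$-SLC and satisfies $\mathbb E\|\theta\|^2\le Br^2$.

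Each cluster has total variance at most $r^2$, with equality for $N(\theta_0,r^2I/d)$. The centers, weights and convex potentials are unknown.

Some restriction on $\pi$ is needed. Suppose $\pi$ is uniform on $md$ independent random points of a sphere. With high probability no other client shares $\theta_i$, so collaboration is useless, while the oracle chooses among only polynomially many candidates.

Define the oracle risk and the minimax regret by

$$L_i^\star(\pi)=\mathbb E\big\|\mathbb E_\pi[\theta_i\mid X_i,y_i]-\theta_i\big\|^2,\qquad 
\mathfrak R_i(d,k)=\inf_{\hat\theta_i}\sup_{\pi\in\mathcal P}\Big\{\mathbb E\|\hat\theta_i-\theta_i\|^2-L_i^\star(\pi)\Big\}.$$

The infimum is over all procedures that use every client's data and know $r,B,J$ and the noise levels.

## 3 Personalizing with a learned population

### 3.1 Validated empirical Bayes

Let $\mathcal N$ be a finite set of priors, and put $N=n_i-1-\lceil\sqrt{n_i}\rceil$. A tuple in $\mathcal N^J$ defines a *local rule*. The rule computes the $J$ posterior means from the first $N$ samples and returns the one with the least squared error on the next $\lceil\sqrt{n_i}\rceil$ samples.

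> **Algorithm 1.**
> 1. Each peer discards samples and adds noise to match $(n_i,\sigma_i)$. It reports the squared error of every local rule on its last sample.
> 2. The server selects the tuple with the smallest median-of-means error.
> 3. Client $i$ applies the selected rule to its own data.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are $c,C>0$, depending only on $(\gamma_i,\sigma_i,r,B)$, such that for every $k\ge1$,*

$$c\,k^{-9}(1+\lambda_i^\star)^{-k}\le\liminf_{d\to\infty}\mathfrak R_i(d,k)\le\limsup_{d\to\infty}\mathfrak R_i(d,k)\le C\,k^{35}(1+\lambda_i^\star)^{-k}.$$

*The lower bound holds already for $J=1$, and even if the procedure is given $(\theta_j)_{j\ne i}$.*

The upper bound comes from Algorithm 1 with the set $\mathcal N$ constructed in Section 4. Taking logarithms, limiting regret $\varepsilon$ requires, and is achieved with, $d^{k(\varepsilon)}$ clients, where

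$$k(\varepsilon)=\frac{\log(1/\varepsilon)}{\log(1+\lambda_i^\star)}+O\big(\log\log(1/\varepsilon)\big).$$

### 3.2 Comparison to fine-tuning

The limiting risks in [1] stop improving once there are enough clients to estimate a center. Theorem 1 shows that the value of collaboration does not saturate at any polynomial scale. On the exponential scale, each further factor $d$ in the number of clients divides the regret by $1+\lambda_i^\star$.

This ratio does not depend on the number of clusters, or on how much better the peers' data are. It decreases as the client's own data improve. A client with accurate data can exploit finer features of the population, so it needs more collaborators to reach its oracle.

We have not optimized the powers of $k$. We also leave open whether the same law holds for polynomial-time procedures, or when all other clients have worse data than client $i$.

## 4 Covering populations and comparing channels

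From now on we rescale $(\theta,x,y)$ to $(\sqrt d\,\theta/r,\ x/\sqrt d,\ y/r)$, and write $n=n_i$ and $\sigma=\sigma_i/r$. Features are then $N(0,I/d)$ and the loss, in units of $r^2$, is $\|\hat\theta-\theta\|^2/d$. Clusters lie in

$$\mathcal S=\{\mu:\ \mu\text{ is 1-SLC},\ \mathbb E_\mu\|\theta\|^2\le R^2\},\qquad R^2=Bd.$$

Put $q(s)=s/(1+s)$ and

$$s_\star=\lim \frac{n}{\sigma^2d}=\frac1{\lambda_i^\star},\qquad q_\star=q(s_\star)=\frac1{1+\lambda_i^\star}.$$

The *Gaussian channel* is $H_s=s\theta+\mathsf B_s$, where $\mathsf B$ is an independent standard Brownian motion. When $\theta\sim\mu$, let $\mu^s$ be the law of $H_s$ and let $a_s^\mu(h)=\mathbb E_\mu[\theta\mid H_s=h]$.

### 4.1 A covering theorem

**Theorem 2.** *Let $K\ge64$ be an integer and $\eta>0$. Every $\mathcal C\subseteq\mathcal S$ has a subset $\mathcal N$ with $\log|\mathcal N|\le C_{K,\eta}\,d^{K+1}$ and the following property. For each $\mu\in\mathcal C$ there is $\nu\in\mathcal N$ such that, for all $s\ge0$,*

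$$\mathbb E_\mu\|a_s^\mu(H_s)-a_s^\nu(H_s)\|^2\le R^2\big(CK^{34}q(s)^K+\eta\big).$$

*Here $C$ is an absolute constant.*

The proof groups laws whose denoisers have nearly the same projection onto polynomials of degree $K$, computed under a reference law. The difference of two such denoisers has high frequency, so it decays quickly as $s$ decreases, up to an error caused by the reference law. This decay yields a better reference law. Repeating the construction is a contraction.

### 4.2 From the Gaussian channel to regression

Let $\hat\theta^\nu$ denote the posterior mean under the prior $\nu$ given $N$ regression samples.

**Theorem 3.** *Let $N\le n$, $\delta\in(0,1]$ and $\bar s=\delta+N/(\sigma^2d)$. There is a partition of $\mathcal S$ into at most $(\sqrt d+1)^N$ parts such that, for $\mu,\nu$ in the same part,*

$$\mathbb E_\mu\|\hat\theta^\mu-\hat\theta^\nu\|^2\le\frac C\delta\Big(\mathrm{KL}(\mu^{\bar s}\|\nu^{\bar s})+o(d)\Big).$$

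*The constant $C$ depends only on $(\gamma_i,\sigma)$, and the $o(d)$ term is uniform in $\mu,\nu$.*

The channel has the average precision of the design, not its largest eigenvalue. This is why the ratio in Theorem 1 is exact.

## 5 Proofs

### 5.1 Additional Notation

We write $\|f\|_\omega$ for the $L^2(\omega)$ norm, using the Euclidean norm for vectors and the Frobenius norm for matrices. The operator $\Pi_K^\omega$ is the coordinatewise $L^2(\omega)$ projection onto polynomials of degree at most $K$. The letter $Z$ denotes an independent standard Gaussian vector.

The posterior of $\nu$ given $H_s=h$ is proportional to $e^{h^T\theta-s\|\theta\|^2/2}\nu(d\theta)$. It is $(1+s)$-SLC, with mean $a_s^\nu(h)$ and covariance $A_s^\nu(h)=\nabla a_s^\nu(h)$.

### 5.2 Useful Lemmas

The first lemma collects standard facts [17, 18].

**Lemma 1.** *If $\omega$ is $\kappa$-SLC, then $\mathrm{Var}_\omega f\le\kappa^{-1}\|\nabla f\|_\omega^2$ and $W_2^2(\omega',\omega)\le2\kappa^{-1}\mathrm{KL}(\omega'\|\omega)$. If $\theta$ is 1-SLC and $U=G\theta+Z$, then $U$ is $(1+\|G\|_{\rm op}^2)^{-1}$-SLC. Given $U$, the law of $\theta$ is 1-SLC with covariance at most $(I+G^TG)^{-1}$.*

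**Lemma 2.** *Let $\nu,\omega\in\mathcal S$.*

*(a) We have $0\preceq A_s^\nu\preceq(1+s)^{-1}I$. The map $h\mapsto A_s^\nu(h)$ is $2(1+s)^{-3/2}$-Lipschitz in Frobenius norm.*

*(b) If $\theta\sim\omega$, the maps $s\mapsto a_s^\nu(H_s)$ and $s\mapsto A_s^\nu(H_s)$ are $\frac12$-Hölder from $[0,S]$ to $L^2$, with constant $C_SR$.*

*(c) For $U=G\theta+Z$, the functions $\mathbb E_\nu[\theta\mid U]$ and $T^\nu(U)=(\operatorname{tr}\mathrm{Cov}_\nu(\theta\mid U))^{1/2}$ are 1-Lipschitz in $U$. The root Bayes error $g_\nu(G)=(\mathbb E_\nu T^\nu(U)^2)^{1/2}$ is 1-Lipschitz in $G$ in Frobenius norm.*

*Proof.* Tilt a $\kappa$-SLC law with mean $a$ and covariance $A$ by $e^{t\varphi}$. At $t=0$ the derivatives are $\dot a=\mathrm{Cov}(\theta,\varphi)$ and $\dot A=\mathrm{Cov}((\theta-a)(\theta-a)^T,\varphi)$. For symmetric $M$, Lemma 1 gives $\mathrm{Var}((\theta-a)^TM(\theta-a))\le4\kappa^{-1}\operatorname{tr}(MAM)$. Hence

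$$\|\dot a\|\le\kappa^{-1/2}\mathrm{sd}(\varphi),\qquad\|\dot A\|_F\le2\kappa^{-1}\mathrm{sd}(\varphi),\qquad|\operatorname{tr}\dot A|\le2(\operatorname{tr}A/\kappa)^{1/2}\mathrm{sd}(\varphi).\tag{3}$$

Taking $\varphi=v^T\theta$ proves (a).

For (b), differentiation in $s$ corresponds to $\varphi=-\|\theta\|^2/2$, whose standard deviation is at most $\sqrt d+\|a_s^\nu(h)\|\le2R+\|h\|$. Here $\|a_s^\nu(0)\|\le R$, because a radially decreasing tilt reduces the second moment. Combine (3) with (a) and $\|H_s-H_{s'}\|_{L^2}\le C_SR|s-s'|^{1/2}$.

For (c), take $\varphi=v^TG\theta$, whose posterior variance is at most $\|v\|^2$ by Lemma 1. Then (3) gives both Lipschitz bounds in $U$. Given $U'=G'\theta+Z$, apply the Bayes rule for $G$ to $U'+(G-G')\mathbb E\theta$. This input differs from $U$ by at most $\|G-G'\|_F$ in $L^2$. So $g_\nu(G')\le g_\nu(G)+\|G-G'\|_F$. ∎

**Lemma 3.** *Let $\mu,\nu$ be 1-SLC. Put $\Delta_s=a_s^\mu-a_s^\nu$ and $e(s)=\|\Delta_s\|_{\mu^s}^2$. Then*

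*(a) $\frac{d}{ds}\big[(1+s)^2e(s)\big]\ge(1+s)^2\|\nabla\Delta_s\|_{\mu^s}^2$;*

*(b) $\mathrm{KL}(\mu^s\|\nu^s)=\frac12\int_0^se(t)\,dt$;*

*(c) $W_2(\mu^s,\nu^s)\le(1+s)\int_0^s\sqrt{e(t)}\,(1+t)^{-1}dt$.*

*Proof.* Under $\mu$ we have $dH_s=a_s^\mu(H_s)ds+d\tilde{\mathsf B}_s$ for a Brownian motion $\tilde{\mathsf B}$, the innovation process. The function $\mathcal Z_s^\nu(h)=\int e^{h^T\theta-s\|\theta\|^2/2}d\nu$ solves the backward heat equation, and $a_s^\nu=\nabla\log\mathcal Z_s^\nu$. Itô's formula along $H_s$ gives

$$d\Delta_s=\nabla\Delta_s\,d\tilde{\mathsf B}_s-A_s^\nu\Delta_s\,ds,\qquad d\log\frac{\mathcal Z_s^\mu}{\mathcal Z_s^\nu}=\Delta_s^Td\tilde{\mathsf B}_s+\tfrac12\|\Delta_s\|^2ds.$$

The first equation and $A_s^\nu\preceq(1+s)^{-1}I$ give (a). The second gives (b), since $\mathcal Z_s^\mu/\mathcal Z_s^\nu=d\mu^s/d\nu^s$.

For (c), solve $dH'_s=a_s^\nu(H_s')ds+d\tilde{\mathsf B}_s$ from $H_0'=0$, so that $H_s'\sim\nu^s$. Then

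$$\|H_s-H_s'\|_{L^2}\le\int_0^s\Big(\sqrt{e(t)}+\frac{\|H_t-H_t'\|_{L^2}}{1+t}\Big)dt,$$

and Grönwall's inequality finishes the proof. ∎

The next lemma is known in substance [8, 9]. We include the short argument to obtain the form we need.

**Lemma 4.** *If $\omega$ is $\kappa$-SLC with a density on $\mathbb R^d$ and $f$ is Lipschitz, possibly vector-valued, then*

$$\|f\|_\omega\le(\kappa K)^{-1/2}\|\nabla f\|_\omega+3(K+1)\|\Pi_K^\omega f\|_\omega.$$

*Proof.* By scaling, translation and Minkowski's inequality, take $\kappa=1$, $\omega$ centered and $f$ scalar. Let $Y\sim\omega$, let $e^{-V_t}$ be the density of $Y_t=Y+\sqrt tZ$, and put $Q_tf=\mathbb E[f(Y)\mid Y_t]$. We claim that

$$\Phi(t):=\mathbb E(Q_th)^2\le(1+t)^{-K-1}\|h\|_\omega^2\quad\text{whenever }\Pi_K^\omega h=0.\tag{4}$$

By density we may assume $h$ is a nonzero polynomial. Put $\mathsf R=\mathbb E\|\nabla Q_th\|^2/\Phi$. Klartag and Putterman [10, Prop. 2.3 and proof of Thm. 2.4] show that

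$$\Phi'=-\mathsf R\Phi,\qquad\mathsf R'\le-\Phi^{-1}\,\mathbb E\big[(\nabla Q_th)^T\nabla^2V_t\,\nabla Q_th\big].$$

Their hypothesis is that $\omega$ is log-concave and $he^{-V_0/2}$ decays faster than every exponential, which holds here. Since $\nabla^2V_t\succeq(1+t)^{-1}I$, the function $(1+t)\mathsf R(t)$ is nonincreasing.

By Jensen's inequality, the density of $Y_t$ relative to $N(0,tI)$ is at least $e^{-d/(2t)}$. With $Y'$ an independent copy of $Y$, it follows that

$$\Phi(t)\le e^{d/(2t)}\,\mathbb E\big[h(Y)h(Y')e^{Y^TY'/t}\big]=O(t^{-K-1})\qquad(t\to\infty),$$

because the Taylor terms of order at most $K$ vanish. If $(1+t)\mathsf R(t)<K+1$ at some time, monotonicity would force slower decay than this. So $(1+t)\mathsf R\ge K+1$ everywhere, which proves (4).

Now take $t=1/(K(K+1))$, so that $(1+t)^{-K-1}\le K/(K+1)$. The law of $Y$ given $Y_t$ is $t^{-1}$-SLC. Lemma 1, and (4) applied to $f-\Pi_K^\omega f$, give

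$$\|f\|_\omega^2\le t\|\nabla f\|_\omega^2+\mathbb E(Q_tf)^2\le t\|\nabla f\|_\omega^2+\tfrac K{K+1}\|f\|_\omega^2+3\|\Pi_K^\omega f\|_\omega\|f\|_\omega.$$

Solving this quadratic inequality proves the lemma. ∎

The last lemma is Sudakov's theorem on random projections [19].

**Lemma 5.** *Let $\theta$ be centered and 1-SLC, put $v=\mathbb E\|\theta\|^2/d$, and let $x\sim N(0,I/d)$ be independent of $\theta$. Then $\mathbb E_xW_2^2(\mathrm{Law}(x^T\theta\mid x),N(0,v))=o(1)$, uniformly in the law of $\theta$.*

*Proof.* Let $\phi_x$ be the conditional characteristic function and $\theta'$ an independent copy of $\theta$. Then $\mathbb E\phi_x(t)=\mathbb Ee^{-t^2\|\theta\|^2/(2d)}$ and $\mathbb E|\phi_x(t)|^2=\mathbb Ee^{-t^2\|\theta-\theta'\|^2/(2d)}$. Both squared norms have variance $O(d)$ by Lemma 1. Hence $\mathbb E|\phi_x(t)-e^{-t^2v/2}|^2\le Ct^2/\sqrt d$.

Along any sequence of laws with $v$ convergent, this gives weak convergence in probability. The bound $\mathbb E[(x^T\theta)^4\mid x]\le C\|x\|^4$ upgrades it to convergence of $\mathbb EW_2^2$. Since $v\in[0,1]$, uniformity follows by taking subsequences. ∎

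### 5.3 Proof of Theorem 1

#### Upper bound

Let $K=\lceil k\rceil-2$. We may assume $K\ge64$, since otherwise the zero estimator suffices for a large enough $C$.

**Step 1: the candidates.** Apply Theorem 3 with $\delta=1/K$ and $N$ as in Section 3.1. Apply Theorem 2 to each part, and let $\mathcal N$ be the union of the resulting sets. Then $\log|\mathcal N|=O(d^{K+1})=o(m)$.

By Lemma 3(b), every $\mu\in\mathcal S$ has a candidate $\nu$ in its own part with

$$\mathrm{KL}(\mu^{\bar s}\|\nu^{\bar s})\le Cd\big(K^{34}q(\bar s)^K+\eta\big).$$

Moreover $\bar s\to s_\star+1/K$ and $q(s_\star+1/K)^K\le e^{1/s_\star}q_\star^K$. By Theorem 3 and the orthogonality of conditional expectations, the risk of $\hat\theta^\nu$ under $\mu$ exceeds that of $\hat\theta^\mu$ by at most

$$\mathcal E+o(1),\qquad\mathcal E=C(K^{35}q_\star^K+K\eta).$$

Deleting $n-N=o(d)$ rows of the design changes the Bayes risk by $o(1)$, by Lemma 2(c). So the risk of $\hat\theta^\nu$ under $\mu$ is at most $L_i^\star(\mu)+\mathcal E+o(1)$.

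**Step 2: a good tuple.** For any $\mu,\nu\in\mathcal S$, couple $y=X\theta+\xi$ with $y'=X\theta'+\xi$, where $\theta\sim\mu$ and $\theta'\sim\nu$. Lemma 2(c) gives

$$\|\hat\theta^\nu(y)\|\le\|\hat\theta^\nu(y')\|+\|X(\theta-\theta')\|/\sigma.$$

Jensen's inequality and Lemma 1 then yield

$$\mathbb E_\mu\|\hat\theta^\nu-\theta\|^4\le Cd^2.\tag{5}$$

Consequently, choosing among $J$ posterior means on $\lceil\sqrt n\rceil$ fresh samples costs $O(Jn^{-1/4})$ in risk relative to the best of the $J$.

For $\pi=\sum_bp_b\mu_b$, use the tuple of candidates for the $\mu_b$. Its risk is at most

$$\sum_bp_bL_i^\star(\mu_b)+\mathcal E+o(1)\le L_i^\star(\pi)+\mathcal E+o(1),$$

because revealing the cluster can only reduce the Bayes risk.

**Step 3: selection.** For each tuple, the peers' reports are i.i.d. Their mean is $\sigma^2$ plus the tuple's risk, and their variance is bounded by (5).

Split the peers into $\lceil8\log(d|\mathcal N|^J)\rceil$ equal blocks, discarding any remainder. The block size tends to infinity. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-1/d$ every median of block means is within $o(1)$ of its target.

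The selection is independent of client $i$, and all tuples have bounded risk. The regret is therefore at most $\mathcal E+o(1)$, uniformly in $\pi$. Taking $\eta=q_\star^K$ proves the upper bound.

#### Lower bound

We hide a random polynomial relation between two blocks of coordinates. Put

$$p=\max(\lceil k\rceil+2,\ p_0),\qquad d_0=\lfloor d/(2p)\rfloor,\qquad\kappa=1-1/p,$$

where $p_0\ge4$ is a large constant depending on $(\gamma_i,\sigma)$.

**Step 1: a random population.** For $u\in\mathbb R^{d_0}$ and $z=u/\sqrt{d_0}$, define the unit vector

$$\chi(u)=\frac{(2z,\ \|z\|^2-1)}{\|z\|^2+1}\in\mathbb R^{d_0+1}.$$

Let $\Gamma=(\Gamma_1,\dots,\Gamma_{d_0})$ consist of independent standard Gaussian tensors in $(\mathbb R^{d_0+1})^{\otimes p}$. Put $F_0(\chi)=(\langle\Gamma_b,\chi^{\otimes p}\rangle)_{b\le d_0}$ and $F=F_0\circ\chi$. The coordinates of $F_0$ are independent Gaussian fields with covariance $\langle\chi,\chi'\rangle^p$.

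For independent standard Gaussian vectors $u,g$ and a small $\beta>0$, set

$$v=\beta F(u)+\sqrt{1-\beta^2}\,g,\qquad\theta=\sqrt\kappa\,(u,v,0)\in\mathbb R^d.$$

Let $\tilde\mu_\Gamma$ be the law of $\theta$ given $\Gamma$. Let $\mu_\Gamma$ be that law conditioned on the convex set $\mathcal K=\{\|u\|,\|v\|\le2\sqrt{d_0}\}$. Averaged over $\Gamma$, the unconditioned pair $(u,v)$ is exactly standard Gaussian.

Call $\Gamma$ *good* if its injective norm, as a tensor of order $p+1$, is at most $3p\sqrt{d_0}$, and $\tilde\mu_\Gamma(\mathcal K^c)\le e^{-cd_0}$. The Sudakov–Fernique inequality bounds the expected injective norm by $(p+1)\sqrt{d_0+1}$. Gaussian concentration and Markov's inequality then show that, for small $c$, the tensor is good with probability $1-o(1)$.

The first two derivatives of $\chi$ with respect to $z$ are bounded by absolute constants. So for good $\Gamma$, with $L=Cp^3$,

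$$\|F\|\le L\sqrt{d_0},\qquad\|DF[h]\|\le L\|h\|,\qquad\|D^2F[h,h]\|\le L\|h\|^2/\sqrt{d_0}.$$

Take $\beta=1/(6pL)$. The potential of $(u,v)$ given $\Gamma$ is $\frac12\|u\|^2+\frac{\|v-\beta F(u)\|^2}{2(1-\beta^2)}$. On $\mathcal K$, its Hessian in the direction $(h,h')$ is

$$\|h\|^2+\frac{\|h'-\beta DF[h]\|^2-\beta\langle v-\beta F,D^2F[h,h]\rangle}{1-\beta^2}\ge(1-6\beta L)\big(\|h\|^2+\|h'\|^2\big).$$

Since $1-6\beta L=\kappa$, the law $\mu_\Gamma$ is 1-SLC. It is supported in $\{\|\theta\|^2\le d\}$, so $\mu_\Gamma\in\mathcal S$.

**Step 2: the other clients are uninformative.** Work first with unconditioned $\Gamma$ and $\theta_j\sim\tilde\mu_\Gamma$. Given all the $u_j$, the $d_0$ coordinates of $(v_j)_{j\le m}$ are independent Gaussian vectors with covariance

$$\beta^2\langle\chi(u_j),\chi(u_l)\rangle^p+(1-\beta^2)1\{j=l\}.$$

Conditioning on the other clients reduces the variance of each coordinate of $v_i$ from $1$ to $1-\zeta$, where

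$$\zeta\le\min\Big\{\beta^2,\ \sum_{j\ne i}\langle\chi(u_i),\chi(u_j)\rangle^{2p}\Big\}.$$

We have $|\langle\chi(u_i),\chi(u_j)\rangle|\le4|z_i^Tz_j|+|\|z_i\|^2-1|$, so each summand has mean at most $C_pd^{-p}$. Therefore

$$I\big(\theta_i;(\theta_j)_{j\ne i}\big)=-\tfrac{d_0}2\,\mathbb E\log(1-\zeta)\le C_p\,d^{1+k-p}\to0.$$

By Pinsker's inequality, $\theta_i$ is independent of the other parameters up to $o(1)$ in total variation.

**Step 3: knowing $\Gamma$ helps.** Drop the index $i$. Let $(\hat u,\hat v)$ be the posterior mean under the standard Gaussian prior on $(u,v)$, and let $L_G$ be the risk of $\sqrt\kappa(\hat u,\hat v,0)$. With $X_0$ the first $2d_0$ columns of the design, the posterior covariance is $\Xi=(I+\kappa X_0^TX_0/\sigma^2)^{-1}$.

The Marchenko–Pastur limit of the spectrum of $X_0^TX_0$ has mean $1/\gamma_i$ and variance $1/(p\gamma_i)$. A second-order expansion gives

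$$\frac{\operatorname{tr}\Xi}{2d_0}\to1-\bar q,\qquad\bar q=q_\star+O(1/p).$$

Given the design, the estimate and its error are independent Gaussians with covariances $I-\Xi$ and $\Xi$. Their unconditional joint law is rotation invariant in $\mathbb R^{2d_0}$, so inner products split evenly between the two blocks in the limit. With $\hat\chi=(\hat u/\|\hat u\|,0)$, it follows that, in $L^2$,

$$\rho:=\langle\hat\chi,\chi(u)\rangle\to\sqrt{\bar q},\qquad\langle v-\hat v,v\rangle/d_0\to1-\bar q.$$

An oracle that knows $\Gamma$ can compute $F_0(\hat\chi)$. Given $u$, $F(u)$, $g$, the design and the noise, this vector is $N(\rho^pF(u),(1-\rho^{2p})I)$. Given $u$, $v$, the design and the noise, $F(u)$ has mean $\beta v$. Thus $\mathbb E\|F_0(\hat\chi)\|^2\le2d_0$ and

$$\mathbb E\langle v-\hat v,F_0(\hat\chi)\rangle=\beta\,\mathbb E\big[\rho^p\langle v-\hat v,v\rangle\big]=d_0\big(\beta\bar q^{\,p/2}(1-\bar q)+o(1)\big).$$

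Adding the best multiple of $F_0(\hat\chi)$ to $\hat v$ gives risk at most $L_G-\mathcal G+o(1)$, where

$$\mathcal G=\frac\kappa{4p}\beta^2\bar q^{\,p}(1-\bar q)^2\ge c\,p^{-9}q_\star^p.$$

**Step 4: conclusion.** Condition $\Gamma$ on being good and draw the parameters from $\mu_\Gamma$. This changes the joint law of all variables by $o(1)$ in total variation, since $me^{-cd_0}\to0$.

In this experiment, projecting an estimate onto the ball of radius $\sqrt d$ cannot increase its loss, and makes the loss at most $4$. We may therefore compare the two experiments through the bounded variable $\min(\text{loss},4)$. For projected estimates, this truncation costs only $o(1)$ under the Gaussian law of $\theta_i$.

By Step 2, every procedure has average risk at least $L_G-o(1)$. By Step 3, the average of $L_i^\star(\mu_\Gamma)$ is at most $L_G-\mathcal G+o(1)$. The minimax regret is thus at least $\mathcal G-o(1)$, and $\mathcal G\ge ck^{-9}q_\star^k$. ∎

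### 5.4 Proof of Theorem 2

Put $\Lambda=K/2$, $S=K/64$ and $q_0=q(S)$. We use $q=q(s)\in[0,q_0]$ as the time variable. Then $1+s=(1-q)^{-1}$, $dq=(1+s)^{-2}ds$ and $q\,\partial_q=s(1+s)\,\partial_s$.

A partition of $\mathcal C$ has *profile* $w:[0,q_0]\to\mathbb R_+$ if each cell contains a center $\omega$ such that

$$W_2(\mu^s,\omega^s)\le(1+s)R\,w(q)\quad\text{for all $\mu$ in the cell and all }s\le S.$$

Any two laws in $\mathcal S$ satisfy $W_2(\mu^s,\omega^s)\le2sR$. So the trivial partition has profile $w_0(q)=2q$. The same bound and Lemma 2(a) give

$$\|a_s^\mu\|_{\omega^s}\le3R,\qquad\|a_s^\mu-a_s^\nu\|_{\mu^s}\le4R\qquad(\mu,\nu,\omega\in\mathcal S,\ s\ge0).\tag{6}$$

> **Proof Outline**
>
> **Step 1.** Refine each cell by matching polynomial projections under its center.
>
> **Step 2.** Derive a differential inequality for two laws in the same refined cell.
>
> **Step 3.** Integrate it to obtain a new profile.
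>
> **Step 4.** Show that the update of profiles contracts.

**Step 1.** Fix $\epsilon>0$, a cell with center $\omega$, and a fine grid in $(0,S]$. At each grid time, $\Pi_K^{\omega^s}a_s^\mu$ lies in a ball of radius $3R$ in a Hilbert space of dimension $d\binom{d+K}{K}$. Partition that ball into sets of diameter at most $\epsilon R/(3(K+1))$, and refine the cell accordingly. By the usual volume bound, each grid time multiplies the number of cells by at most $\exp(C_{K,\epsilon}d^{K+1})$.

Let $\mu,\nu$ lie in the same refined cell, and put $\Delta_s=a_s^\mu-a_s^\nu$. The law $\omega^s$ is $(s(1+s))^{-1}$-SLC. Lemma 4 gives

$$\|\Delta_s\|_{\omega^s}\le\sqrt{s(1+s)/K}\,\|\nabla\Delta_s\|_{\omega^s}+2\epsilon R\tag{7}$$

at the grid times, with $\epsilon R$ to spare. By Lemma 2(b) and $\|\nabla\Delta_s\|_F\le R$, a grid whose size depends only on $(K,\epsilon)$ makes (7) hold on all of $[0,S]$.

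**Step 2.** Suppose the old partition has profile $w$. By Lemma 2(a), $\Delta_s$ is $(1+s)^{-1}$-Lipschitz and $\nabla\Delta_s$ is $4(1+s)^{-3/2}$-Lipschitz. Coupling $\mu^s$ with $\omega^s$ gives

$$\|\Delta_s\|_{\mu^s}\le\|\Delta_s\|_{\omega^s}+Rw,\qquad\|\nabla\Delta_s\|_{\omega^s}\le\|\nabla\Delta_s\|_{\mu^s}+4(1+s)^{-1/2}Rw.$$

Since $4\sqrt{s/K}\le1$, inequality (7) implies

$$\|\Delta_s\|_{\mu^s}\le\sqrt{s(1+s)/K}\,\|\nabla\Delta_s\|_{\mu^s}+2R(w+\epsilon).$$

Put $f(q)=(1+s)\|\Delta_s\|_{\mu^s}/R$ and $b(q)=2(w(q)+\epsilon)/(1-q)$. By Lemma 3(a), $f$ is nondecreasing and

$$q\,(f^2)'\ge K(f-b)_+^2\ge Kf(f-2b).$$

Hence $qf'\ge\Lambda(f-2b)$ wherever $f>0$.

**Step 3.** Define positive linear operators by

$$(\mathcal Aw)(q)=4\Lambda q^\Lambda\int_q^{q_0}\frac{w(z)}{(1-z)z^{\Lambda+1}}\,dz,\qquad(\mathcal Tw)(q)=\int_0^q(\mathcal Aw)(z)\,dz.$$

Both have norm at most $4(1+S)$ on bounded functions.

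If $f(q)>0$, then $f>0$ on $[q,q_0]$, and we may integrate the derivative of $z^{-\Lambda}f(z)$ over this interval. By (6), $f(q_0)\le4(1+S)$, and $q_0^{-\Lambda}=(1+1/S)^\Lambda\le e^{32}$. We obtain, for every $q$,

$$f(q)\le C\Lambda q^\Lambda+\mathcal A(w+\epsilon)(q).\tag{8}$$

Lemma 3(c) reads $W_2(\mu^s,\nu^s)\le(1+s)R\int_0^qf$. Choose any member of each refined cell as its center. Starting from the trivial partition, the successive refinements then have profiles

$$w_{j+1}=Cq^{\Lambda+1}+\mathcal T(w_j+\epsilon).\tag{9}$$

**Step 4.** Let $\psi(q)=q^{\Lambda+1}(1-q)^{16}$. Since $16s\le\Lambda/2$,

$$\mathcal A\psi\le\tfrac\Lambda4q^\Lambda(1-q)^{16},\qquad\psi'=(\Lambda+1-16s)\,q^\Lambda(1-q)^{16}\ge\tfrac\Lambda2q^\Lambda(1-q)^{16}.$$

Therefore

$$\mathcal T\psi\le\psi/2.\tag{10}$$

Unrolling (9) produces three contributions.

- *The source terms.* Since $q^{\Lambda+1}\le(1+S)^{16}\psi$, they sum to at most $C\Lambda^{16}\psi$ by (10).
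- *The initial profile.* We have $w_0\le2q^{1/4}$. For $a\in\{\frac14,\frac54,\dots\}$, direct integration gives $\mathcal Tq^a\le C_{K,a}\,q^{\min(a,\Lambda)+1}$. After finitely many steps, $\mathcal T^jw_0\le C_K\psi$. So $\mathcal T^jw_0\to0$ uniformly, by (10).
- *The discretization errors.* After $j$ steps they total at most $C_{K,j}\,\epsilon$.

Given $\eta'>0$, choose first $j$ and then $\epsilon$, both depending only on $(K,\eta')$, so that

$$w_j+\epsilon\le C\Lambda^{16}\psi+\eta'.$$

Refine once more and let $\mathcal N$ be the set of centers. Then $\log|\mathcal N|\le C_{K,\eta'}d^{K+1}$. For each $\mu$ and its center $\nu$, inequality (8) gives

$$f(q)\le C\Lambda^{17}q^\Lambda+4(1+S)\eta'.$$

Squaring and taking $\eta'$ small proves the theorem for $s\le S$. For $s>S$ we have $q(s)^K\ge e^{-64}$, and the claim follows from (6). ∎

### 5.5 Proof of Theorem 3

Put $\tau=1/(\sigma^2d)$ and $s_l=\delta+(N-l)\tau$, so that $s_0=\bar s$ and $s_N=\delta$. We replace the regression samples one at a time by increments $\tau$ of the Gaussian channel.

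Consider the data consisting of $l$ samples $(X,y)$ together with $H_s$. Let $D(l,s)$ be the KL divergence between their laws under $\mu$ and $\nu$. Let $e(l,s)$ be the expected squared distance, under $\mu$, between the two posterior means.

Given $X$, these data are equivalent to $U=G\theta+Z$, where $G$ stacks $X/\sigma$ and $\sqrt sI$. Partition $\mathcal S$ by the integer parts of the numbers $\mathbb E_Xg_\mu(G)\in[0,\sqrt d]$ at the $N$ pairs $(l,s_{l+1})$, $0\le l<N$. Fix $\mu,\nu$ in one part.

**Step 1: increasing $s$.** Given the $l$ samples, both posteriors are 1-SLC. Apply Lemma 3 conditionally. It shows that $\partial_sD=e/2$ and that $(1+s)^2e(l,s)$ is nondecreasing in $s$. So for $t>0$,

$$\tfrac t2\,e(l,s)\le(1+t)^2\big(D(l,s+t)-D(l,s)\big).\tag{11}$$

**Step 2: posterior variances.** At each pair $(l,s)=(l,s_{l+1})$, we claim that

$$\mathbb E_\mu\big(T^\mu(U)-T^\nu(U)\big)^2\le C\big(1+D(l,s)\big).\tag{12}$$

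For a large constant $C_0$, the event $\|X\|_{\rm op}>C_0$ has probability at most $e^{-cd}$. It contributes $O(1)$, since $T^\mu,T^\nu\le\sqrt d$.

Fix $X$ outside this event. Both laws of $U$ are $c$-SLC, and $T^\mu,T^\nu$ are 1-Lipschitz. The Poincaré inequality gives $\mathbb E_\mu(T^\mu-g_\mu)^2\le C$ and $\mathbb E_\nu(T^\nu-g_\nu)^2\le C$. The transport inequality in Lemma 1 then gives

$$\mathbb E_\mu(T^\nu-g_\nu)^2\le C+C\,\mathrm{KL}\big(P^\mu_{U\mid X}\,\|\,P^\nu_{U\mid X}\big).$$

The last divergence averages over $X$ to $D(l,s)$. By Lemma 2(c) and the Gaussian Poincaré inequality, $g_\mu$ and $g_\nu$ have variance at most $1/(\sigma^2d)$ over $X$. Their means differ by at most $1$, by the choice of partition. This proves (12).

**Step 3: adding a sample.** Convexity of the KL divergence gives, for laws $P,Q$ on $\mathbb R$,

$$\mathrm{KL}\big(P*N(0,\sigma^2)\,\|\,Q*N(0,\sigma^2)\big)\le\frac{W_2^2(P,Q)}{2\sigma^2}.$$

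Apply this to the two posterior laws of $x^T\theta$ for a fresh feature $x$. Their squared $W_2$ distance is the squared difference of their means plus the squared $W_2$ distance between the centered laws.

The first term has expectation $e(l,s)/d$. By Lemma 5, the second has expectation at most $3\,\mathbb E_\mu(T^\mu-T^\nu)^2/d+o(1)$. The chain rule and (12) give

$$D(l+1,s_{l+1})\le(1+C/d)\,D(l,s_{l+1})+\tfrac\tau2\,e(l,s_{l+1})+o(1).$$

Using (11) with $t=\tau$, we obtain

$$D(l+1,s_{l+1})\le(1+C/d)\,D(l,s_l)+o(1),$$

uniformly in $l,\mu,\nu$.

**Step 4: conclusion.** Iterating $N=O(d)$ times gives $D(N,\delta)\le C\,D(0,\bar s)+o(d)$. Inequality (11) with $s=0$ and $t=\delta$ gives $e(N,0)\le8D(N,\delta)/\delta$. Since $e(N,0)=\mathbb E_\mu\|\hat\theta^\mu-\hat\theta^\nu\|^2$ and $D(0,\bar s)=\mathrm{KL}(\mu^{\bar s}\|\nu^{\bar s})$, the theorem follows. ∎
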